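# A short proof of the spectral bounds on the unconstrained quadratic integer programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a real symmetric matrix with at least two distinct eigenvalues. Halikias, Jaimoukha, Malik and Gungah gave a recursion that produces non-increasing upper bounds on the maximum of $x^TAx$ over sign vectors, together with necessary and sufficient conditions for a bound to be exact. We give a short, self-contained proof of their result. The $i$th bound is the maximum of the form obtained by raising all eigenvalues below the $i$th to the $i$th. This form agrees with every later form on one and the same set, and the exactness conditions follow at once. We also correct the normalization of the last auxiliary quantity, which can fail when the maximum is not positive. The correction changes none of the bounds.

**Keywords** Quadratic integer programming · Spectral bounds · Reduced rank problems · Semidefinite relaxation

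## 1 Notation

$\mathcal R$ is the real line and $\|\cdot\|$ is the Euclidean norm. We write $M\succeq0$ if $M$ is symmetric positive semidefinite. The sign of a vector is taken entrywise, with $\operatorname{sign}(0)=1$.

Throughout, $A=A^T\in\mathcal R^{n\times n}$ has distinct eigenvalues $\lambda_1>\cdots>\lambda_r$ with multiplicities $m_1,\dots,m_r$. The columns of $U_j\in\mathcal R^{n\times m_j}$ are an orthonormal basis of the eigenspace of $\lambda_j$. We put

$$\mathcal X=n^{-1/2}\{-1,1\}^n,\qquad f(x)=x^TAx,\qquad w_j(x)=x^TU_jU_j^Tx.$$

Relations between functions of $x$, and their maxima, are understood on $\mathcal X$. Since $\mathcal X$ consists of unit vectors, the spectral theorem gives

$$w_j\ge0,\qquad \sum_{j=1}^r w_j=1,\qquad f=\sum_{j=1}^r\lambda_jw_j. \tag{1.1}$$

## 2 Introduction

The unconstrained quadratic integer programming (QIP) problem asks for

$$\gamma=\max_{x\in\mathcal X}f(x).$$

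It includes the maximum cut problem and is NP-hard, so upper bounds that are cheaper to compute are of interest.

Allemand, Fukuda, Liebling and Steiner [1] solved the positive semidefinite case of fixed rank in polynomial time. Malik, Jaimoukha, Halikias and Gungah [5] used one such reduced rank problem to test the semidefinite relaxation for exactness and to improve it. The same authors then extended this step to a sequence of bounds that decreases strictly until it reaches $\gamma$ [4, Lemma 3.1]. That is the main result of [4] and the subject of this paper. Other improvements of the semidefinite bound appear in [2,9], and recent error estimates for spectral truncation appear in [7,8].

The only proof of the full result that we know is the original one. It rests on two identities, each with three cases, which are derived in an appendix. The exactness conditions are then proved separately for the first, the intermediate and the last indices.

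The closest antecedent of our argument is also in [4]. The proof of its Corollary 3.2 records a closed form for the bounds and compares the corresponding quadratic form directly with $f$. That comparison gives the validity of a single bound and one exactness criterion. It does not give monotonicity, or show that two consecutive bounds can coincide only at $\gamma$.

We take the closed form from [4] as our starting point, prove it directly, and compare the quadratic forms *with one another*. The set on which the $i$th form equals the $k$th is the same for every $k>i$. Hence "the next bound is no better" and "the bound is exact" are two instances of one condition. This removes the need for the two identities and their appendix, and the only remaining case distinction is a check of the last index.

Section 3 contains the whole proof. Section 4 gives an elementary method for the reduced rank problems, and Sect. 5 recalls how the semidefinite bound enters. Section 6 gives an example and Sect. 7 a summary.

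## 3 Spectral upper bounds on the QIP problem

We state the recursive form of the bounds first and the direct form afterwards. The following is [4, Lemma 3.1], except that the auxiliary constant $\lambda_{r+1}$ is set to zero there. The remark after the proof shows that nothing is lost by this change.

**Theorem 3.1** *Suppose that $r\ge2$. Let $\lambda_{r+1}$ be any number smaller than $\gamma$, for instance any number below $\lambda_r$, or $0$ if $\gamma>0$. Starting from $f_0=0$ and $\phi_0=\gamma_0=0$, define for $i=1,\dots,r$*

$$\gamma_i=\phi_{i-1}\gamma_{i-1}+(1-\phi_{i-1})\lambda_i,\qquad f_i=\sum_{j=1}^i\frac{\lambda_j-\lambda_{i+1}}{\gamma_i-\lambda_{i+1}}\,w_j,\qquad \phi_i=\max f_i. \tag{3.1}$$

*Then the denominators are positive, and the following hold for $i=1,\dots,r$.*

*(a) $\gamma=\gamma_r\le\cdots\le\gamma_1=\lambda_1$ and $\lambda_i\le\gamma_i$.*

*(b) $0\le\phi_i\le1$.*

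*(c) $\gamma=\gamma_i\iff\phi_i=1\iff(\mathrm C_i)$, where $(\mathrm C_i)$ is the condition*

$$\text{some }x\in\mathcal X\text{ satisfies }\ f_{i-1}(x)=\phi_{i-1}\ \text{ and }\ \sum_{j=1}^iw_j(x)=1.$$

*(d) If $\phi_j<1$ for $1\le j<i$ and $\phi_i=1$, then $\gamma=\gamma_r=\cdots=\gamma_i<\gamma_{i-1}<\cdots<\gamma_1$.*

*Proof* For $1\le i\le r$, raise the eigenvalues below $\lambda_i$ to $\lambda_i$, obtaining

$$q_i=\sum_{j=1}^r\max\{\lambda_j,\lambda_i\}\,w_j=\lambda_i+\sum_{j<i}(\lambda_j-\lambda_i)w_j. \tag{3.2}$$

Then $q_1=\lambda_1$, $q_r=f$ and $q_i\ge\lambda_i$. For $i<k\le r$, the coefficient of $w_j$ is the same in $q_i$ and $q_k$ if $j\le i$, and is strictly smaller in $q_k$ if $j>i$. Therefore

$$q_k(x)\le q_i(x),\quad\text{with equality if and only if }\ \sum_{j=1}^iw_j(x)=1. \tag{3.3}$$

We claim that $\gamma_i=\max q_i$. This holds for $i=1$. If it holds for some $i<r$, then $\gamma_i\ge\lambda_i>\lambda_{i+1}$, and the definitions read

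$$q_{i+1}=\lambda_{i+1}+(\gamma_i-\lambda_{i+1})f_i,\qquad \gamma_{i+1}=\lambda_{i+1}+(\gamma_i-\lambda_{i+1})\phi_i. \tag{3.4}$$

Maximizing the first equation gives $\max q_{i+1}=\gamma_{i+1}$. This proves the claim, and (a) follows from (3.3). Also, $q_i$ and $f_{i-1}$ have the same maximizers: by (3.4) if $i>1$, and because both are constant if $i=1$.

Let $i<r$. Since $\lambda_{i+1}\le\gamma_{i+1}\le\gamma_i$, the second equation in (3.4) gives (b) and

$$\phi_i=1\iff\gamma_{i+1}=\gamma_i. \tag{3.5}$$

For every $k$ with $i<k\le r$ we have $q_k\le q_i\le\gamma_i$, so by (3.3)

$$\gamma_k=\gamma_i\iff q_k(x)=q_i(x)=\gamma_i\text{ for some }x\in\mathcal X\iff(\mathrm C_i).$$

Taking $k=r$ and $k=i+1$ gives (c).

For $i=r$ we have $f_r=(f-\lambda_{r+1})/(\gamma-\lambda_{r+1})$, so $\phi_r=1$. Thus (b) holds and all three statements in (c) are true, the last by (1.1). Finally, (d) follows from (a), (c) and (3.5). □

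*Remark* The constant $\lambda_{r+1}$ enters only $f_r$ and $\phi_r$. Hence every assertion not involving these two holds for all $A$ with $r\ge2$ under the convention $\lambda_{r+1}=0$ of [4]. With that convention $f_r=f/\gamma$, and there are three possibilities.

- If $\gamma>0$, Theorem 3.1 applies as it stands.
- If $\gamma=0$, then $f_r$ is undefined.
- If $\gamma<0$, then $\phi_r=(\min f)/\gamma$. When $f$ is constant on $\mathcal X$, this is $1$, the same value as in the theorem, and (a)–(d) hold. Otherwise $\phi_r>1$ and (b) is false for $i=r$.

We have therefore proved the statement printed in [4] in every case in which it is defined and true.

A single bound can be computed without its predecessors. This is [4, Corollary 3.2], whose statement gives the bound the index $i$ rather than $i+1$.

**Corollary 3.2** *Let $1\le i<r$ and $m=m_1+\cdots+m_i$, and put*

$$V=\begin{bmatrix}\sqrt{\lambda_1-\lambda_{i+1}}\,U_1&\cdots&\sqrt{\lambda_i-\lambda_{i+1}}\,U_i\end{bmatrix}\in\mathcal R^{n\times m}.$$

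*Then*

$$\gamma\le\gamma_{i+1}=\lambda_{i+1}+\max_{x\in\mathcal X}\|V^Tx\|^2. \tag{3.6}$$

*Moreover, $\gamma=\gamma_{i+1}$ if and only if some maximizer $x$ in (3.6) satisfies $U_j^Tx=0$ for all $j>i+1$.*

*Proof* By (3.2), $q_{i+1}(x)=\lambda_{i+1}+\|V^Tx\|^2$. This function has maximum $\gamma_{i+1}$ and the same maximizers as $f_i$. Apply (a) and (c) with index $i+1$. □

## 4 A polynomial time method for the fixed rank problem

Theorem 3.1 does not depend on how the maximum in (3.6) is found. In [4] it is found by the zonotope enumeration of [1]. To keep the computational consequence self-contained as well, we include a slower but elementary method.

The method combines two known ideas. The first is that a maximizer $y$ of $\|V^Ty\|^2$ also maximizes the linear function determined by $V^Ty$ (see, e.g., [7, Theorem 3.2]). The second is the vertex argument used to bound the weights of threshold functions [6].

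We need one textbook fact [3, Theorems 2.3 and 2.6]: if a finite system of non-strict linear inequalities in $\mathcal R^m$ is feasible and has a coefficient matrix of rank $m$, then some solution satisfies $m$ linearly independent inequalities with equality.

**Lemma 4.1** *Let $V\in\mathcal R^{n\times m}$ have rank $m\ge1$. Some maximizer of $\|V^Ty\|^2$ over $\{-1,1\}^n$ has the form $\operatorname{sign}(VB^{-1}s)$, where $B$ is a nonsingular $m\times m$ submatrix of $V$ and $s\in\{-1,1\}^m$.*

*Proof* Let $v_1^T,\dots,v_n^T$ be the rows of $V$. Choose a maximizer $y$ with $y_k=1$ whenever $v_k=0$, and put $z=V^Ty$. Changing the sign of $y_k$ gives $\|z-2y_kv_k\|^2\le\|z\|^2$, that is, $y_kv_k^Tz\ge\|v_k\|^2$. A large positive multiple of $z$ therefore solves the system

$$y_kv_k^Tu\ge1\qquad\text{for all }k\text{ with }v_k\ne0.$$

Take a solution $u$ at which $m$ independent inequalities are tight. These equations have the form $Bu=s$, and $y=\operatorname{sign}(Vu)$. □

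There are at most $2^m\binom nm$ candidates. Thus, for fixed $m$ and a given spectral decomposition, the bound (3.6) can be computed with $O(n^{m+1})$ operations on real numbers.

## 5 Starting from the semidefinite relaxation

We recall the device of [4, Sect. 5]. Let $D$ minimize $\operatorname{tr}(D)/n$ over diagonal matrices with $D-A\succeq0$, and let $\bar\gamma$ be the minimum. Then $x^TDx=\bar\gamma$ on $\mathcal X$, so

$$\bar A=A-D+\bar\gamma I$$

defines the same function on $\mathcal X$ as $A$. The matrix $D-A$ is singular, since otherwise a small positive multiple of $I$ could be subtracted from $D$. Hence the largest eigenvalue of $\bar A$ is $\bar\gamma$. If $\bar A=\bar\gamma I$, then $\gamma=\bar\gamma$. Otherwise Theorem 3.1 applies to $\bar A$, and its first bound is the semidefinite bound $\bar\gamma$.

## 6 Example

Let

$$A=\begin{bmatrix}0&1&0\\1&0&0\\0&0&4\end{bmatrix},\qquad(\lambda_1,\lambda_2,\lambda_3)=(4,1,-1).$$

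The points of $\mathcal X$ fall into two classes.

| | $(w_1,w_2,w_3)$ | $q_1$ | $q_2$ | $q_3=f$ |
|---|---|---|---|---|
| $x_1=x_2$ | $(1/3,\ 2/3,\ 0)$ | $4$ | $2$ | $2$ |
| $x_1=-x_2$ | $(1/3,\ 0,\ 2/3)$ | $4$ | $2$ | $2/3$ |

The column maxima give $(\gamma_1,\gamma_2,\gamma_3)=(4,2,2)$, and (3.4) gives $\phi_1=1/3$ and $\phi_2=1$. The points in the first row satisfy $(\mathrm C_2)$ and certify that $\gamma=\gamma_2$.

Shifts of this matrix show why $\lambda_{r+1}$ cannot always be zero. For $A-2I$ we have $\gamma_3=0$, so $\lambda_4=0$ leads to a division by zero in (3.1). For $A-3I$ the objective takes the values $-1$ and $-7/3$, so $\lambda_4=0$ gives $\phi_3=7/3>1$.

## 7 Summary

1. The main result of [4] follows from the identification $\gamma_i=\max q_i$ and the single comparison (3.3). The only outside result used in its proof is the spectral theorem.
2. The exactness conditions are equivalent because the case of equality in (3.3) does not depend on $k$.
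3. Choosing $\lambda_{r+1}<\gamma$ makes the assertions about $\phi_r$ valid whatever the sign of $\gamma$, and leaves every bound unchanged.
4. Given the spectral decomposition, a bound whose reduced problem has fixed rank can be computed in polynomially many real operations by an elementary enumeration.

## References

1. Allemand, K., Fukuda, K., Liebling, T.M., Steiner, E.: A polynomial case of unconstrained zero-one quadratic optimization. Math. Program. **91**, 49–52 (2001)
2. Ben-Ameur, W., Neto, J.: Spectral bounds for unconstrained (−1,1)-quadratic optimization problems. Eur. J. Oper. Res. **207**(1), 15–24 (2010)
3. Bertsimas, D., Tsitsiklis, J.N.: Introduction to Linear Optimization. Athena Scientific, Belmont, MA (1997)
4. Halikias, G.D., Jaimoukha, I.M., Malik, U., Gungah, S.K.: New bounds on the unconstrained quadratic integer programming problem. J. Glob. Optim. **39**, 543–554 (2007)
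5. Malik, U., Jaimoukha, I.M., Halikias, G.D., Gungah, S.K.: On the gap between the quadratic integer programming problem and its semidefinite relaxation. Math. Program. **107**(3), 505–515 (2006)
6. Muroga, S., Toda, I., Takasu, S.: Theory of majority decision elements. J. Franklin Inst. **271**, 376–418 (1961)
7. Soltanalian, M., Mousavi, A.: The rank-collapse principle for quadratic optimization. arXiv:2608.07828 (2026)
8. Stevens, R., Liao, F., Su, B., Hadjidimoulas, T., Li, J., Kyrillidis, A.: Exploiting low-rank objective structure in discrete quadratic optimization. arXiv:2602.20376 (2026)
9. Sun, X., Liu, C., Li, D., Gao, J.: On duality gap in binary quadratic programming. J. Glob. Optim. **53**, 255–269 (2012)
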